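# THE COST OF FINITE CONVERGENCE FOR MIXED VARIATIONAL INEQUALITIES WITH A NONUNIFORM MODULUS OF WEAK SHARPNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed variational inequalities with a monotone $L$-Lipschitz mapping are considered in Hilbert spaces. The modulus of weak sharpness is assumed to be at least $\alpha>0$ at one unknown solution within distance $R$ of the starting point, and at least $\beta\in[0,\alpha]$ at every solution. Let $\kappa=LR/\alpha\ge1$. When these constants are known and the dimension is unrestricted, the worst-case number of evaluations of the mapping needed to find an exact solution is shown to be of order
$$\kappa\min\Big\{\kappa,\sqrt{1+\log(\alpha/\beta)}\Big\}.$$
The lower bound holds for randomized methods on a known polytope. For deterministic methods it holds even for affine skew-symmetric mappings. Two explicit deterministic methods give the upper bound. In particular, sharpness at a single solution is enough for finite termination, at the optimal cost $O(\kappa^2)$.

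**Keywords.** Finite convergence; Lower complexity bounds; Mixed variational inequalities; Weak sharpness.

**2020 Mathematics Subject Classification.** 49J40, 90C33, 90C60.

## 1. INTRODUCTION

Weak sharpness is a standard hypothesis under which an iterative method reaches an exact solution in finitely many steps. It was developed for minimization by Burke and Ferris [3], and for variational inequalities by Patriksson [17] and by Marcotte and Zhu [8]. Matsushita and Xu [9] proved finite convergence results in Hilbert spaces. The quantitative results known to us use one modulus $\beta$ that is valid on the whole solution set $X^*$. For example, Al-Homidan, Ansari and Nguyen [1] showed that the proximal point method with steps at least $a$ solves a monotone variational inequality within $d(x_0,X^*)^2/(a\beta)^2+1$ iterations. Nan, Gao and Kroer [11] obtained a linear rate for an extragradient-type method, also in terms of a uniform modulus.

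For mixed variational inequalities (MVIs), weak sharpness was studied by Huang and He [5] and by Nguyen and Qin [14]. The latter authors attach a modulus to each solution and show that weak sharpness amounts to the positivity of all these numbers [14, Corollary 3.1]. They prove that proximal point methods terminate even when the mapping is not constant on $X^*$ [14, Theorem 3.2 and Corollary 3.4], but give no bound on the number of steps. In this situation the modulus may be large at one solution and very small at another. It is then unclear which of these values determines the cost of termination, and whether all of them have to be positive.

This paper answers both questions for monotone $L$-Lipschitz mappings. Suppose that the modulus is at least $\alpha$ at some solution within distance $R$ of the starting point, and at least $\beta\in[0,\alpha]$ at all solutions. Assume that $LR\ge\alpha$ and put
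$$\kappa=\frac{LR}{\alpha},\qquad \ell=1+\log_2\frac{\alpha}{\beta}\in[1,\infty],\qquad K=\kappa\min\{\kappa,\sqrt{\ell}\}. \tag{1.1}$$
For known constants and unrestricted dimension, we prove that the worst-case number of evaluations needed to find an exact solution lies between $\lfloor10^{-6}K\rfloor$ and $216K$. Thus the cost is $O(\kappa)$ when the mapping is constant on $X^*$, but it can be of order $\kappa^2$ under weak sharpness in the sense of [14]. On the other hand, the smallest modulus enters only through the square root of a logarithm, and it may even vanish.

The lower bound builds on resisting oracles and chain constructions (see [13, 16]), and on the device of flattening a chain in order to treat randomized methods [20]. The methods use extragradient steps [7, 12], the margin argument for the perceptron [15], and the coupling of two sequences found in accelerated proximal methods [4, 10]. Rates of a similar form occur in other problems. For $n$ linear inequalities with margin $1/\kappa$, the perceptron bound $\kappa^2$ is optimal for deterministic methods with one-sided matrix access [6], whereas smoothing gives $\kappa\sqrt{\log n}$ [18]. There the logarithm counts constraints, which play no role in our bound. The optimal rate $\kappa\log(1/\varepsilon)$ of [2] concerns approximate solutions and a different notion of sharpness.

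Section 2 contains the notation and two standard inequalities. In Section 3 we define the problem class, prove the lower bound, and then present the two methods that attain it.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. For a nonempty closed convex set $C\subset H$, the distance to $C$ and the projection onto $C$ are written $d(\cdot,C)$ and $P_C$. Throughout, $X\subset H$ is nonempty, closed and convex, $\theta:H\to\mathbb R$ is continuous and convex, and $F:H\to H$ is monotone and $L$-Lipschitz on $X$. The MVI asks for $x^*\in X$ such that
$$\langle F(x^*),y-x^*\rangle+\theta(y)-\theta(x^*)\ge0,\qquad\forall y\in X. \tag{2.1}$$
We assume that its solution set $X^*$ is nonempty. This set is closed and convex by Minty's lemma, and we abbreviate $d(y)=d(y,X^*)$.

**Definition 2.1.** The *modulus* at $x^*\in X^*$ is
$$\mu(x^*):=\inf\left\{\frac{\langle F(x^*),y-x^*\rangle+\theta(y)-\theta(x^*)}{d(y)}:\ y\in X\setminus X^*\right\},$$
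with $\inf\emptyset=+\infty$. We call $X^*$ *weakly sharp* if $\mu(x^*)>0$ for every $x^*\in X^*$.

For monotone $F$, this agrees with the definition of Nguyen and Qin by [14, Corollary 3.1].

Fix $\lambda=1/(2L)$ and let
$$\Pi(u):=\operatorname*{argmin}_{y\in X}\Big\{\lambda\theta(y)+\tfrac12\|y-u\|^2\Big\}.$$
The mapping $\Pi$ is nonexpansive, and a point $y\in X$ equals $\Pi(w-\lambda g)$ if and only if
$$\lambda\big(\langle g,y-u\rangle+\theta(y)-\theta(u)\big)\le\langle w-y,y-u\rangle,\qquad\forall u\in X. \tag{2.2}$$
Consequently $T(w):=\Pi(w-\lambda F(w))$ is $\frac32$-Lipschitz on $X$, and its set of fixed points is $X^*$. We also put
$$\Phi(y,u):=\langle F(y),y-u\rangle+\theta(y)-\theta(u).$$
The following inequalities are standard (compare [12, 19]).

**Lemma 2.1.** *Let $w\in X$, $y=T(w)$, $w^+=\Pi(w-\lambda F(y))$ and $\xi=w-y-\lambda(F(w)-F(y))$. Then $\|\xi-(w-y)\|\le\frac12\|w-y\|$ and, for all $u\in X$,*
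$$\lambda\Phi(y,u)\le\langle\xi,y-u\rangle, \tag{2.3}$$
$$2\lambda\Phi(y,u)\le\|w-u\|^2-\|w^+-u\|^2-\tfrac34\|w-y\|^2. \tag{2.4}$$

*Proof.* The first assertion follows from $\lambda L=1/2$, and (2.3) is (2.2) with $g=F(w)$. Add (2.3), taken at the point $w^+$, to the inequality (2.2) that characterizes $w^+$. This gives
$$\begin{aligned}2\lambda\Phi(y,u)&\le2\langle w-w^+,w^+-u\rangle+2\langle w-y,y-w^+\rangle+\|w-y\|\,\|y-w^+\|\\&=\|w-u\|^2-\|w^+-u\|^2-\|w-y\|^2-\|y-w^+\|^2+\|w-y\|\,\|y-w^+\|.\end{aligned}$$
The last product is at most $\frac14\|w-y\|^2+\|y-w^+\|^2$, which proves (2.4). $\square$

## 3. MAIN RESULTS

Fix $L,R,\alpha>0$ and $\beta\in[0,\alpha]$ with $LR\ge\alpha$, and let $\kappa,\ell,K$ be given by (1.1).

**Definition 3.1.** The class $\mathcal P(L,R,\alpha,\beta)$ consists of the problems of Section 2, each with a starting point $x_0\in X$, such that

(i) $\mu(\bar x)\ge\alpha$ for some $\bar x\in X^*$ with $\|x_0-\bar x\|\le R$;

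(ii) $\mu(x^*)\ge\beta$ for all $x^*\in X^*$.

Condition (ii) is automatic when $\beta=0$. By monotonicity, every problem in the class satisfies
$$\Phi(y,\bar x)\ge\alpha\,d(y),\qquad\Phi(y,x^*)\ge\beta\,d(y),\qquad\forall y\in X,\ x^*\in X^*. \tag{3.1}$$

**Definition 3.2.** A *method* is given $H,X,\theta,x_0$ and $L,R,\alpha,\beta$. It evaluates $F$ at finitely many adaptively chosen points of $H$ and then returns a point. It *succeeds* if this point belongs to $X^*$. A randomized method may also use a random seed independent of $F$. Only evaluations of $F$ are counted.

The following example shows that condition (i) alone does not make the usual methods terminate.

**Example 3.1.** Let $X=\{(a,b)\in\mathbb R^2:b\ge\max\{0,-a\}\}$, $\theta=0$ and $F(a,b)=(-b,a+2b)$. Then $F$ is monotone, $X^*=\mathbb R_+\times\{0\}$ and $\mu(a,0)=a/\sqrt2$. The modulus therefore vanishes at just one solution. On the ray through $x_0=(-1,1)$ we have $F(x)=x$. The proximal point method with steps $\lambda_k$ gives $x_{k+1}=x_k/(1+\lambda_k)$, and the extragradient method gives $x_{k+1}=(1-\lambda+\lambda^2)x_k$. Neither sequence reaches $X^*$.

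We now construct the feasible set for the lower bound. Let $N\ge1$ and $M\ge2$ be integers, let $q\in(0,1]$, and put
$$\nu=\sum_{j=0}^{N-1}q^{2j}.$$
Let $\Omega=\{1,\dots,M\}^N$, and let $\omega|j$ be the word formed by the first $j$ letters of $\omega\in\Omega$. Let $E$ be the Euclidean space with an orthonormal basis $\{e_\sigma\}$ indexed by the words $\sigma$ of lengths $1,\dots,N$. We write $s(\sigma)=\langle s,e_\sigma\rangle$ for $s\in E$. Define
$$r^\omega=\sum_{j=1}^Ne_{\omega|j},\qquad t^\omega=\sum_{j=1}^Nq^{j-1}e_{\omega|j},$$
and let $Q$ and $D$ be the convex hulls of $\{r^\omega:\omega\in\Omega\}$ and $\{t^\omega:\omega\in\Omega\}$, respectively. In $H=E\times E$ we take $\theta=0$ and
$$X=\{(r+t,t):r\in Q,\ t\in D\},\qquad \Sigma_\pi=\{(r+t^\pi,t^\pi):r\in Q\}\quad(\pi\in\Omega). \tag{3.2}$$
If $(s,t)\in X$, then $0\le t\le s$ coordinatewise, and the coordinates of $s$ at the words of any given length sum to at most $2$. Points of $X$ are nonnegative and have norm at most $\sqrt{5N}$, so $\operatorname{diam}X\le\sqrt{10N}$.

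Call $F$ *admissible for* $\pi$ if it is monotone and $60$-Lipschitz on $X$ and has the following property. For all $x=(s,t^\pi)\in\Sigma_\pi$ and all $y=(r+t^\omega,t^\omega)$ with $r\in Q$, $\omega\in\Omega$,
$$\langle F(x),y-x\rangle\ge\begin{cases}0,&\omega=\pi,\\ \frac12q^k\,s(\pi|(k+1)),&\omega\ne\pi,\end{cases} \tag{3.3}$$
where $k$ is the length of the longest common prefix of $\omega$ and $\pi$.

**Lemma 3.1.** *If $F$ is admissible for $\pi$, then $X^*=\Sigma_\pi$. Moreover, $\mu\ge q^N/(4\sqrt\nu)$ on $X^*$, and $\mu(\bar x)\ge1/(4\sqrt\nu)$ at $\bar x=(r^\pi+t^\pi,t^\pi)$.*

*Proof.* For $y$ as in (3.3) with $\omega\ne\pi$, we have
$$d(y,\Sigma_\pi)\le\sqrt2\,\|t^\omega-t^\pi\|\le2q^k\sqrt\nu.$$
Hence all the points $x,y$ in (3.3) satisfy
$$\langle F(x),y-x\rangle\ge\frac{\min_js(\pi|j)}{4\sqrt\nu}\,d(y,\Sigma_\pi). \tag{3.4}$$
The left side is affine in $y$, the right side is convex in $y$, and $X$ is the convex hull of these points $y$. So (3.4) holds for all $y\in X$. The minimum in (3.4) is at least $q^N$ on $\Sigma_\pi$, and at least $1$ at $\bar x$. In particular $\Sigma_\pi\subset X^*$. If $y\in X\setminus\Sigma_\pi$, then $\langle F(y),y-\bar x\rangle\ge\langle F(\bar x),y-\bar x\rangle>0$, so $y\notin X^*$. $\square$

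To treat randomized methods, we need a planar rotation that has been flattened near the origin without losing monotonicity.

**Lemma 3.2.** *For every $\varepsilon>0$ there is a monotone $13$-Lipschitz mapping $G=(G_1,G_2):\mathbb R^2_+\to\mathbb R^2$ such that $G(a,b)=0$ if $a+b\le\varepsilon/2$, and $G(a,b)=(9\varepsilon-b,\,a+9\varepsilon)$ if $a+b\ge4\varepsilon$.*

*Proof.* Let $\zeta(u)=\min\{\max\{u/\varepsilon-1,0\},1\}$ and $\chi(u)=\min\{\max\{u-\varepsilon,0\},3\varepsilon\}$. Put
$$G(a,b)=\zeta(a+b)\,(-b,a)+\chi(2a+b)\,(2,1)+\chi(a+2b)\,(1,2).$$
The two stated formulas are immediate. Since $G$ is locally Lipschitz and is smooth off finitely many lines, it suffices to examine its Jacobian off these lines.

The Jacobian is a sum of three matrices. The first is skew-symmetric and has norm at most $1$. The second, $\zeta'(a+b)(-b,a)^\top(1,1)$, vanishes outside the strip $\varepsilon<a+b<2\varepsilon$ and has norm at most $2\sqrt2$. The third comes from the two terms containing $\chi$. It is positive semidefinite and has norm at most $9$. Thus $G$ is $13$-Lipschitz, and the quadratic form of its Jacobian is nonnegative outside the strip.

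Inside the strip, both $2a+b$ and $a+2b$ lie in $(\varepsilon,4\varepsilon)$. There the quadratic form at $h=(h_1,h_2)$ is at least
$$-2\|h\|\,|h_1+h_2|+(2h_1+h_2)^2+(h_1+2h_2)^2=-2\|h\|\,|h_1+h_2|+4(h_1+h_2)^2+\|h\|^2\ge0.$$
Hence $G$ is monotone. $\square$

**Theorem 3.1.** *Suppose that $N=\lfloor10^{-6}K\rfloor\ge1$, and let $\eta>0$. There is a polytope $X$ of diameter at most $R$ in a Euclidean space such that, for $\theta=0$ and any fixed $x_0\in X$, the following hold.*

*(a) For every randomized method that makes fewer than $N$ evaluations, there is a problem in $\mathcal P(L,R,\alpha,\beta)$ on $X$ for which the method succeeds with probability at most $\eta$.*

*(b) Every deterministic method that makes fewer than $N$ evaluations fails on a problem in $\mathcal P(L,R,\alpha,\beta)$ on $X$ whose mapping is affine with skew-symmetric linear part.*

*In both cases the solution set is weakly sharp, even if $\beta=0$.*

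*Proof.* Put $\ell_0=\min\{\ell,\kappa^2\}$, so that $K=\kappa\sqrt{\ell_0}$. In (3.2) take $q=2^{-(\ell_0-1)/N}$. Then $q^N\ge\beta/\alpha$ and
$$\nu\le1+2N/\ell_0.$$
Indeed, if $\ell_0\le2$ this follows from $\nu\le N$. If $\ell_0>2$, the inequality $(1-e^{-u})^{-1}\le1+1/u$ gives $\nu\le1+N/(\ell_0-1)$. Therefore
$$N\nu\le N+2N^2/\ell_0\le(10^{-6}+2\cdot10^{-12})\kappa^2,\qquad\text{and so}\qquad240\sqrt{10N\nu}\le\kappa.$$

Let $F$ be admissible and let $c=R/\sqrt{10N}$. Replace $X$ by $cX$ and $F$ by $x\mapsto(Lc/60)F(x/c)$. The new set has diameter at most $R$, the new mapping is $L$-Lipschitz on it, and all moduli are multiplied by $Lc/60$. Since
$$\frac{Lc}{60}\cdot\frac1{4\sqrt\nu}=\frac{LR}{240\sqrt{10N\nu}}\ge\alpha,$$
Lemma 3.1 shows that the new problem lies in $\mathcal P(L,R,\alpha,\beta)$ and has a weakly sharp solution set. It is therefore enough to find hard admissible mappings on the set (3.2).

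Set
$$\delta=\frac{q^{2N}}{8N},\qquad\varepsilon=\frac\delta9,\qquad M\ge\max\Big\{\frac{12N^2}{\varepsilon\eta},\frac{4N}{\varepsilon^2}\Big\}.$$
By adding unused queries, we may assume that the method evaluates $F$ at $x_1,\dots,x_{N-1}$ and returns $x_N$.

(a) Fix $\pi\in\Omega$. For $x=(s,t)$ and $1\le j\le N$, define the affine functions
$$a_j(x)=s(\pi|j),\qquad f_j(x)=q^{1-j}t(\pi|j),\qquad b_j=q^{j-1}(f_{j-1}-f_j)+\delta f_{j-1},$$
where $f_0=1$. If $t=t^\omega$, then $f_j$ equals $1$ when $\omega|j=\pi|j$, and $0$ otherwise. Hence $f_0\ge\dots\ge f_N\ge0$ on $X$, and so $a_j,b_j\ge0$ on $X$. For $x\in X$ put
$$F_\pi(x)=\sum_{j=1}^N\Big[G_1\big(a_j(x),b_j(x)\big)\nabla a_j+G_2\big(a_j(x),b_j(x)\big)\nabla b_j\Big], \tag{3.5}$$
with $G$ from Lemma 3.2. For $x\notin X$ put $F_\pi(x)=F_\pi(P_X(x))$.

We first check that $F_\pi$ is admissible. We have
$$b_1=1+\delta-t(\pi|1),\qquad b_j=(q+\delta q^{2-j})\,t(\pi|(j-1))-t(\pi|j)\quad(j\ge2), \tag{3.6}$$
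and $q+\delta q^{2-j}\le9/8$. So the linear part $C$ of the mapping $x\mapsto(a_j(x),b_j(x))_{j\le N}$ has norm at most $17/8$. Formula (3.5) applies $G$ to each pair and then applies $C^\top$. Thus $F_\pi$ is monotone on $X$, with Lipschitz constant at most $13(17/8)^2<60$.

Let $x$ and $y$ be as in (3.3). Then $b_j(x)=\delta=9\varepsilon$ and $q^{j-1}\le a_j(x)\le2$. Hence $G(a_j(x),b_j(x))=(0,a_j(x)+\delta)$ and
$$\langle F_\pi(x),y-x\rangle=\sum_{j=1}^N(a_j(x)+\delta)(b_j(y)-\delta).$$
This sum vanishes if $\omega=\pi$. Otherwise $b_j(y)-\delta$ equals $0$ for $j\le k$, equals $q^k$ for $j=k+1$, and equals $-\delta$ for $j>k+1$. The sum is then at least $q^ka_{k+1}(x)-3N\delta$. Since $3N\delta\le\frac12q^{2k}\le\frac12q^ka_{k+1}(x)$, we obtain (3.3).

Next we show that, with high probability, each evaluation reveals at most one more letter of $\pi$. We may assume that all $x_i$ lie in $X$, because projecting onto $X$ changes neither an answer nor a correct output. Let $F_\pi^i$ be the sum of the first $i$ terms of (3.5). It depends on $\pi$ only through $\pi|i$. For $1\le i\le N$, call $x=(s,t)\in X$ *$i$-small* if
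$$s(\pi|j)\le\varepsilon/6\qquad\text{for }i\le j\le N.$$
For such a point, (3.6) and $0\le t\le s$ give $a_j(x)+b_j(x)\le\varepsilon/2$ for every $j>i$. Hence $F_\pi(x)=F^i_\pi(x)$. Also $x\notin\Sigma_\pi$, since $s(\pi|N)\ge q^{N-1}>\varepsilon/6$ on $\Sigma_\pi$.

Fix the seed of the method and choose $\pi$ uniformly from $\Omega$. Let $\tilde x_1,\dots,\tilde x_N\in X$ be the points produced when the $i$th query is answered with $F^i_\pi$ in place of $F_\pi$. (On sequences of answers for which the method is undefined, extend it arbitrarily.) Then $\tilde x_i=(s,t)$ depends only on the first $i-1$ letters of $\pi$. Given these letters, for each $j\ge i$ the word $\pi|j$ is uniform on at least $M$ words of length $j$. The conditional mean of $s(\pi|j)$ is therefore at most $2/M$.

By Markov's inequality and a union bound over $i$ and $j$, with probability at least $1-12N^2/(\varepsilon M)\ge1-\eta$ every $\tilde x_i$ is $i$-small. In this event, induction gives $x_i=\tilde x_i$ for all $i$, and so $x_N\notin\Sigma_\pi$. Averaging over the seed, we find a word $\pi$ for which the probability of success is at most $\eta$.

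(b) We choose $\pi$ letter by letter, together with vectors $u_1,\dots,u_N\in E$, while the method runs. Put $u_0=u_{N+1}=0$. The final mapping will be
$$F(s,t)=(At-u_1,\,-A^\top s),\qquad A=\sum_{j=1}^Nu_j(u_j-qu_{j-1})^\top. \tag{3.7}$$

Suppose that $x_1=(s_1,t_1),\dots,x_i=(s_i,t_i)$ and the first $i-1$ letters of $\pi$ are known. Let $E_i$ be the coordinate subspace of the $M$ words of length $i$ that begin with these letters. The projections of $s_1,t_1,\dots,s_i,t_i$ onto $E_i$ span a subspace of dimension at most $2N$. Let $P$ be the orthogonal projection onto this subspace. Its trace is at most $2N$, so the $i$th letter can be chosen such that
$$p:=\|Pe_{\pi|i}\|^2\le2N/M\le\varepsilon^2/2.$$
Put $u_i=(e_{\pi|i}-Pe_{\pi|i})/(1-p)\in E_i$. Then
$$u_i\perp s_1,t_1,\dots,s_i,t_i,\qquad u_i(\pi|i)=1,\qquad\|u_i-e_{\pi|i}\|^2=\frac p{1-p}\le\varepsilon^2.$$
Answer the $i$th query using (3.7) with the sum restricted to $j\le i$. Since $u_i,\dots,u_N$ will all be orthogonal to $s_i$ and $t_i$, this answer equals the final value $F(x_i)$. Moreover, $\langle u_N,t_N\rangle=0\ne q^{N-1}=\langle u_N,t^\pi\rangle$, so $x_N\notin\Sigma_\pi$.

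It remains to check admissibility. The linear part of $F$ is skew-symmetric. The vectors $u_j$ are mutually orthogonal, so $\|A\|\le2(1+\varepsilon)^2<60$. From $\langle u_j,t^\pi\rangle=q^{j-1}$ we get $At^\pi=u_1$. Hence, for $x,y$ as in (3.3),
$$\langle F(x),y-x\rangle=\langle s,u_1-At^\omega\rangle.$$
This vanishes if $\omega=\pi$. Otherwise put $h=u_{k+1}(\omega|(k+1))$, so that $|h|\le\varepsilon$. The product $\langle u_j,t^\omega\rangle$ equals $q^{j-1}$ for $1\le j\le k$, equals $hq^k$ for $j=k+1$, and vanishes for $j>k+1$. Thus
$$u_1-At^\omega=q^k\big[(1-h)u_{k+1}+hq\,u_{k+2}\big].$$
The part of $s$ at the words of a given length has norm at most $2$. So $|\langle s,u_j\rangle|\le3$ and $\langle s,u_{k+1}\rangle\ge s(\pi|(k+1))-2\varepsilon$. It follows that
$$\langle F(x),y-x\rangle\ge q^k\big[s(\pi|(k+1))-8\varepsilon\big].$$
This gives (3.3), because $8\varepsilon\le\frac12q^k\le\frac12s(\pi|(k+1))$. $\square$

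We turn to upper bounds. The first method does not use condition (ii) of Definition 3.1. From two evaluations it obtains either a solution or a hyperplane that separates the current point from $\bar x$ by a fixed margin.

**Algorithm 3.1.** Put $\gamma=\lambda\alpha/4$ and $z=x_0$, and repeat the following steps.

1. Compute $y=T(z)$ and $y'=T(y)$. If $y'=y$, return $y$.
2. Put $\xi=z-y-\lambda(F(z)-F(y))$ and
$$g=\begin{cases}\xi/\|\xi\|,&\text{if }\|z-y\|\ge\frac3{10}\lambda\alpha,\\ (y-y')/\|y-y'\|,&\text{otherwise.}\end{cases}$$
3. Replace $z$ by $P_X(z-\gamma g)$.

**Theorem 3.2.** *On every problem in $\mathcal P(L,R,\alpha,0)$, Algorithm 3.1 returns a solution after at most $128\kappa^2+2$ evaluations of $F$.*

*Proof.* A returned point is fixed by $T$, and so it is a solution. We claim that every iteration that does not stop satisfies
$$\langle g,z-\bar x\rangle\ge\gamma. \tag{3.8}$$

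Suppose first that $\|z-y\|\ge\frac3{10}\lambda\alpha$. The bound $\|\xi-(z-y)\|\le\frac12\|z-y\|$ shows that $\xi\ne0$ and
$$2\langle\xi,z-y\rangle\ge\|\xi\|^2+\tfrac34\|z-y\|^2\ge\sqrt3\,\|\xi\|\,\|z-y\|.$$
By (2.3) and (3.1), $\langle\xi,y-\bar x\rangle\ge0$. Hence $\langle g,z-\bar x\rangle\ge\frac{3\sqrt3}{20}\lambda\alpha\ge\gamma$.

Suppose next that $\|z-y\|<\frac3{10}\lambda\alpha$. Add (2.3) at $u=y'$ to the inequality (2.2) for $y'$ at $u=\bar x$. Together with (3.1), this yields
$$\lambda\alpha\,d(y)\le\lambda\Phi(y,\bar x)\le\langle y-y',\,\xi+y'-\bar x\rangle.$$
Since $\xi+y'=z-(y-y')-\lambda(F(z)-F(y))$, we obtain
$$\lambda\alpha\,d(y)\le\langle y-y',z-\bar x\rangle+\tfrac12\|y-y'\|\,\|z-y\|.$$
The mapping $T$ is $\frac32$-Lipschitz and fixes $P_{X^*}(y)$, so $\|y-y'\|\le\frac52d(y)$. Dividing by $\|y-y'\|$ gives
$$\langle g,z-\bar x\rangle\ge\tfrac25\lambda\alpha-\tfrac3{20}\lambda\alpha=\gamma.$$

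This proves (3.8). Consequently each execution of Step 3 decreases $\|z-\bar x\|^2$ by at least $\gamma^2$. Step 3 is therefore executed at most $R^2/\gamma^2=64\kappa^2$ times, and each iteration uses two evaluations. $\square$

The second method is built from blocks of extragradient steps. A *run of length $m$* from $w_0\in X$ computes
$$y_i=T(w_i),\qquad w_{i+1}=\Pi(w_i-\lambda F(y_i)),\qquad i=0,\dots,m-1.$$
It uses $2m$ evaluations, and these also suffice to test whether $T(y_i)=y_i$ for each $i$. With a run we associate
$$v=w_0-w_m,\qquad\bar y=\frac1m\sum_{i=0}^{m-1}y_i,\qquad\psi(u)=\langle v,u-w_0\rangle+\tfrac12\|v\|^2.$$

**Lemma 3.3.** *For a problem in $\mathcal P(L,R,\alpha,\beta)$, every run of length $m$ has the following properties.*

*(a) $\psi\le0$ on $X^*$, and $\psi(\bar x)\le-m\lambda\alpha\,d(\bar y)$.*

*(b) If $d(w_0)<m\lambda\beta/4$, then $y_i\in X^*$ for some $i$.*

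*Proof.* (a) We have $2\psi(u)=\|w_m-u\|^2-\|w_0-u\|^2$. Summing (2.4) gives $\psi(u)\le-\lambda\sum_i\Phi(y_i,u)$ for $u\in X$. Both claims follow from (3.1) and the convexity of $d$.

(b) Suppose that no $y_i$ is a solution. Then $d(w_i)>0$ for all $i<m$. By (2.3) at $u=P_{X^*}(y_i)$ and (3.1), we have $\lambda\beta\le\frac32\|w_i-y_i\|$. Now (2.4) at $u=P_{X^*}(w_i)$ gives
$$d(w_i)^2-d(w_{i+1})^2\ge2\lambda\beta\,d(y_i)+\tfrac12\lambda\beta\|w_i-y_i\|\ge\tfrac12\lambda\beta\,d(w_i).$$
The left side is at most $2d(w_i)\big(d(w_i)-d(w_{i+1})\big)$. Hence $d(w_i)-d(w_{i+1})\ge\lambda\beta/4$ for each $i$, and so $d(w_0)\ge m\lambda\beta/4$. $\square$

Part (b) is a quantitative form of the usual termination argument. By itself it gives the bound $O(\kappa\alpha/\beta)$. To improve on this, we keep a list of points whose distances to $X^*$ are presumed to halve from each entry to the next. These distances cannot be observed, so an entry is removed only when a later run disproves its presumed accuracy. The proof shows that every wrong presumption moves an auxiliary point $z$ substantially closer to $\bar x$.

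**Algorithm 3.2.** Fix integers $m,n\ge1$ and put $\rho=m\lambda\alpha$. Start with $z=x_0$ and the list $(p_0)$, where $p_0=x_0$. Perform the following round $n$ times.

1. Let $(p_0,\dots,p_j)$ be the current list and put $\tau=2^{-j}$. Make a run of length $m$ from $w_0=(1-\tau)p_j+\tau z$, obtaining $v,\bar y,\psi$.
2. If $(1-\tau)\psi(p_j)>\frac18\rho\tau\|v\|$, remove $p_j$ from the list.
3. Otherwise, append $p_{j+1}=\bar y$ and replace $z$ by $P_X\big(z-v/(2\tau)\big)$.

Finally, make a run of length $m$ from each remaining $p_j$ with $j\ge1$. Return any point $y_i$ of these runs that satisfies $T(y_i)=y_i$.

**Theorem 3.3.** *Suppose that $\ell\le\kappa^2$, and take $m=\lceil8\kappa/\sqrt\ell\,\rceil$ and $n=\lceil5\ell\rceil$. On every problem in $\mathcal P(L,R,\alpha,\beta)$, Algorithm 3.2 returns a solution after at most $216\kappa\sqrt\ell$ evaluations of $F$.*

*Proof.* The entry $p_0$ is never removed, since $\tau=1$ when $j=0$. Call an entry $p_j$ with $j\ge1$ *accurate* if
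$$d(p_j)\le\tfrac18\rho\,2^{-j}.$$
By Lemma 3.3(a), $\psi(p_j)\le\|v\|\,d(p_j)$ in every round. So an accurate entry never passes the test in Step 2 and is never removed.

Consider a round in which Step 3 is executed. Since $\psi$ is affine,
$$\tfrac12\|v\|^2=\psi(w_0)=(1-\tau)\psi(p_j)+\tau\psi(z)\le\tfrac18\rho\tau\|v\|+\tau\psi(z).$$
Put $g=v/\tau$. Lemma 3.3(a) then gives
$$\langle g,z-\bar x\rangle=\frac{\psi(z)-\psi(\bar x)}\tau\ge\tfrac12\|g\|^2-\tfrac18\rho\|g\|+\frac{\rho\,d(\bar y)}\tau.$$
For $z^+=P_X(z-g/2)$, it follows that
$$\|z^+-\bar x\|^2-\|z-\bar x\|^2\le-\tfrac14\|g\|^2+\tfrac18\rho\|g\|-\frac{\rho\,d(\bar y)}\tau\le\frac{\rho^2}{64}-\frac{\rho\,d(\bar y)}\tau. \tag{3.9}$$
The right side of (3.9) is always at most $\rho^2/64$. If the appended entry is not accurate, then $d(\bar y)>\rho\tau/16$, and the right side is at most $-3\rho^2/64$.

Let $n_+$ and $n_-$ be the numbers of accurate and inaccurate entries appended during the $n$ rounds. Summing (3.9), and using $R/\rho=2\kappa/m$, we get
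$$3n_-\le n_++\frac{64R^2}{\rho^2}=n_++\frac{256\kappa^2}{m^2}\le n_++4\ell.$$
Each round appends or removes one entry, and only inaccurate entries are removed. Therefore
$$5\ell\le n\le n_++2n_-\le\tfrac53n_++\tfrac83\ell,$$
which implies $n_+\ge\ell$.

All the accurate entries are still in the final list. One of them thus has index $j\ge\ell$, and
$$d(p_j)\le\tfrac18\rho\,2^{-\ell}=\frac{m\lambda\beta}{16}.$$
Here $\beta>0$, because $\ell$ is finite. By Lemma 3.3(b), the final run from $p_j$ finds a solution.

There are at most $2n$ runs in total. Since $1\le\ell\le\kappa^2$, we have $m\le9\kappa/\sqrt\ell$ and $n\le6\ell$. The number of evaluations is therefore at most $4mn\le216\kappa\sqrt\ell$. $\square$

**Corollary 3.1.** *Consider the least number of evaluations with which a deterministic method solves every problem in $\mathcal P(L,R,\alpha,\beta)$, in all Hilbert spaces. This number lies between $\lfloor10^{-6}K\rfloor$ and $216K$, where*
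$$K=\frac{LR}\alpha\min\left\{\frac{LR}\alpha,\ \sqrt{1+\log_2\frac\alpha\beta}\right\}.$$
*The same bounds hold for randomized methods that are required to succeed with any fixed positive probability.*

*Proof.* The lower bound is Theorem 3.1. For the upper bound, use Theorem 3.3 if $\ell\le\kappa^2$ and Theorem 3.2 otherwise. $\square$

**Remark 3.1.** Suppose that $F$ is constant on $X^*$, as in case (i) of [14, Theorem 3.2]. Applying (2.1) to two solutions in both orders shows that the numerator in Definition 2.1 does not depend on $x^*$. We may then take $\beta=\alpha$, and $216\kappa$ evaluations suffice. Cases (ii) and (iii) of that theorem, and [14, Corollary 3.4], obtain termination without this constancy. Theorem 3.1 shows that the added generality can raise the cost to order $\kappa^2$, and Theorem 3.2 shows that it cannot raise it further. For Lipschitz mappings, Theorem 3.2 also replaces sharpness at every solution by sharpness at one solution. By Example 3.1, the proximal point method itself does not allow this weakening.

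**Remark 3.2.** Algorithms 3.1 and 3.2 use only a bounded number of applications of $\Pi$ and $P_X$ per evaluation, whereas Theorem 3.1 permits unlimited computation with $X$ and $\theta$. The lower bound covers every implementation of the inexact proximal point method of [14] that accesses $F$ through its values. It does not cover a model in which an exact proximal subproblem counts as one operation. The dimension of the polytope (3.2) is at least exponential in $N$, and no optimality is claimed in a fixed dimension.
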